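\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eg}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\law}{\overset{\mathcal{L}aw}{\longrightarrow}}

\begin{document}

\title{A short proof of the limit theorems for the functional
diffusion driven stochastic volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of the asymptotic theory for the stochastic
volatility model for curves of Kokoszka, Mohammadi, Wang and Wang (2023).
One moment bound and one computation with a quadratic form cover their
three estimation procedures and every autoregressive order. With $N$
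curves and grid step $\Delta$, the rate for the volatility curve
improves from $N^{-1/2}+\Delta^{1/2}$ to $N^{-1/2}+\Delta$. The central
limit theorem is false as originally stated, and we prove it in its exact
range: centered at the true parameter, it holds if and only if
$N\Delta^2\to0$. Some of the limiting variances are also corrected.
No relation between $N$ and $\Delta$ is needed if the centering is
shifted by an explicit bias, or if one sample variance in the estimators
is replaced by a covariance between the two halves of the day.

\medskip
\noindent{\it JEL classification:} C51, C58.

\medskip
\noindent{\it Keywords:} Functional time series, Measurement error,
Realized variance, Stochastic volatility, Yule--Walker estimator.
\end{abstract}

\section{Introduction}\label{s:intro}
The volatility of an asset follows a pattern within each trading day,
and its level persists from one day to the next. Kokoszka, Mohammadi,
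Wang and Wang (2023), henceforth KMWW, describe both effects by the model
\begin{equation}\label{e:model}
\left\{
\begin{array}{l}
R_i(t)=g_i\int_0^t\sigma(u)\,dW_i(u),\qquad t\in[0,1],\\[3pt]
x_i:=\log g_i=\varphi_1x_{i-1}+\dots+\varphi_px_{i-p}+\eg_i,
\qquad i\in\mathbb Z,
\end{array}
\right.
\end{equation}
in which $R_i$ is the cumulative return curve of day $i$. They estimate
it from $N$ curves sampled with step $\Delta$. Their main result has two
parts: a uniform rate for the cumulative volatility (their Theorems 3.2
and 4.2), and the asymptotic normality of three Yule--Walker procedures
(their Theorems 3.3--3.5 and 4.3--4.5). This paper gives a simpler proof
of both parts, the second in a corrected form. All our comments refer to
the May 2023 arXiv version of KMWW, the only one we have consulted.

The procedures treat the logarithm of a realized variance as a proxy for
$2x_i$, so they are subject to measurement error. The error of realized
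variance was analyzed by Barndorff-Nielsen and Shephard (2002), and that
of its logarithm by Fukasawa et al.\ (2022), among others. Staudenmayer
and Buonaccorsi (2005) study autoregressive estimators that ignore such
errors and correct the Yule--Walker equations. Chanda (1996) and Hansen
and Lunde (2014) use modified equations and instrumental variables. In
other volatility models, Corradi and Distaso (2006) make the error
negligible by linking the two sample sizes, and Bolko et al.\ (2023)
correct for it analytically. Kokoszka et al.\ (2024) derive concentration
results for realized volatility curves in a version of \eqref{e:model}
with continuous positive $\sigma$, and apply them to change point tests.
We know of no proof of the results of KMWW other than their own.

KMWW state asymptotic normality for $N\to\infty$ and $\Delta\to0$ at
arbitrary relative speeds. This cannot be true. Take $p=1$,
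$\varphi_1\ne0$, $\sigma\equiv1$ and $\Delta=1/m$. Their first estimator
of $\varphi_1$ is then the lag one sample autocorrelation of
$x_i+\frac12\log\chi^2_{m,i}$, where the chi-square variables are iid and
independent of $\{x_i\}$. For fixed $m$, the ergodic theorem gives the
limit
\[
\varphi_1\,\frac{\Var(x_0)}{\Var(x_0)+\frac14\Var(\log\chi^2_m)}
\ne\varphi_1 .
\]
The error multiplied by $N^{1/2}$ therefore diverges if $N$ grows fast
enough relative to $m$. We show that the right condition is exactly
$N\Delta^2\to0$, and we prove two versions of the theorem that need no
such condition. The assumptions on the model are those of KMWW.

The argument of KMWW passes through fourteen auxiliary statements. It
expands the autocovariances term by term and treats the third procedure
by a separate truncation argument. We use two lemmas. The first bounds
the single quantity $(r-1)^2/r$, where $r$ is a realized variance divided
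by its conditional mean. This controls at once the moments, the supremum
and the linearization error of $\log r$. The second writes each
autocovariance as a quadratic form of norm at most one, which absorbs all
centering and edge terms. The mean value theorem then handles the three
procedures together. The individual tools are classical. Quadratic forms
are used in this way in Anderson (1971), and the bound on a negative
moment through the arithmetic--geometric mean inequality is folklore. The
comparison with the unobserved series $x_i$, and the use of a maximal
inequality and of Bartlett's formula, are taken from KMWW.

Section \ref{s:prelim} states the two textbook theorems that we use.
Section \ref{s:est} defines the estimators and presents the main results.
Section \ref{s:ext} removes the bias. Section \ref{s:emp} compares our
formulas with the simulations of KMWW, and Section \ref{s:sum} concludes.
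Complete proofs are in the Supplementary Material that follows the
references.

\section{Preliminaries}\label{s:prelim}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the norm
of $L^q(\mathbb P)$. The first theorem combines the inequalities of Doob
and Burkholder, Theorems 2.2 and 2.10 in Hall and Heyde (1980), with
Minkowski's inequality.

\begin{theorem}\label{t:max}
Let $q\ge2$, and let $\xi_1,\dots,\xi_m\in L^q$ be independent and
centered. Then
\[
\Big\|\max_{j\le m}\Big|\sum_{k\le j}\xi_k\Big|\Big\|_q^2
\le C_q\sum_{k\le m}\|\xi_k\|_q^2 ,
\]
where $C_q$ depends only on $q$.
\end{theorem}

The second is Bartlett's formula, Proposition 7.3.4 in Brockwell and
Davis (1991). It concerns a scalar series observed without error. By the
lag $h$ sample autocovariance of $y_1,\dots,y_N$ we mean
$N^{-1}\sum_{i=1}^{N-h}(y_i-\bar y)(y_{i+h}-\bar y)$.

\begin{theorem}\label{t:bartlett}
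Let $x_i=\sum_{j\ge0}b_j\eg_{i-j}$, where $\sum_j|b_j|<\infty$ and the
$\eg_i$ are iid with mean zero, variance $\sigma_\eg^2$ and
$\E\eg_0^4=\eta\sigma_\eg^4<\infty$. Let $\kappa_h=\E[x_0x_h]$, and let
$\gamma_h$ be the lag $h$ sample autocovariance of $x_1,\dots,x_N$. Set
$\kappa=(\kappa_0,\dots,\kappa_p)^\top$ and
$\gamma=(\gamma_0,\dots,\gamma_p)^\top$. Then
$N^{1/2}(\gamma-\kappa)\law\mathcal N(0,V)$, where
\[
V_{k,l}=(\eta-3)\kappa_k\kappa_l+\sum_{h\in\mathbb Z}
(\kappa_h\kappa_{h-k+l}+\kappa_{h-k}\kappa_{h+l}),\qquad 0\le k,l\le p .
\]
\end{theorem}

Finally, for $r>0$, define $\psi(r)=(r-1)^2/r=r+r^{-1}-2$. Then
\begin{equation}\label{e:psi}
(\log r)^2\le\psi(r),\qquad 0\le r-1-\log r\le\psi(r).
\end{equation}
The first inequality is $y^2\le2\cosh y-2$ with $y=\log r$. The second
follows from $1-r^{-1}\le\log r\le r-1$.

\section{Estimation of the order $p$ model}\label{s:est}
We consider model \eqref{e:model} with any $p\ge1$ under the following
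conditions.
\begin{enumerate}
\item\label{a:sig} The function $\sigma$ is deterministic, measurable,
nonnegative and positive almost everywhere, and
$K:=\sup_t\sigma^2(t)<\infty$.
\item\label{a:W} The $W_i$ are independent standard Brownian motions,
independent of $\{x_i\}$.
\item\label{a:AR} The $\eg_i$ are iid with mean zero and variance
$\sigma_\eg^2\in(0,\infty)$, the polynomial
$1-\varphi_1z-\dots-\varphi_pz^p$ does not vanish for $|z|\le1$, and
$\{x_i\}$ is the stationary solution.
\item\label{a:4} $\E\eg_0^4=\eta\sigma_\eg^4<\infty$.
\end{enumerate}
These are the conditions of KMWW, regrouped, with $\eta$ normalized as
Bartlett's formula requires. By condition \ref{a:AR}, $\{x_i\}$ is a
causal linear process with summable coefficients, and we keep the
notation $\kappa,\gamma,V$ of Theorem \ref{t:bartlett}. The objects to be
estimated are
\[
G(t)=\int_0^t\sigma^2(u)\,du,\qquad H(t)=\log G(t),\qquad
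\theta=(\varphi,\sigma_\eg^2)\in\mathbb R^{p+1},
\]
where $\varphi=(\varphi_1,\dots,\varphi_p)^\top$.

The data are $R_i(t_k)$ for $1\le i\le N$ and $t_k=k\Delta$,
$0\le k\le m$, with $\Delta=1/m$. We fix $\alpha\in(0,1)$. From now on,
$t$ ranges over $[\alpha,1]$, and
$\av{c}=(1-\alpha)^{-1}\int_\alpha^1c(t)\,dt$. Set
\[
\widehat Q_i(t)=\sum_{k\ge1:\,t_k\le t}|R_i(t_k)-R_i(t_{k-1})|^2,\qquad
\widehat H(t)=\frac1N\sum_{i=1}^N\log\widehat Q_i(t),\qquad
\widehat G=e^{\widehat H}.
\]
Let $\Gamma_h(t)$ be the lag $h$ sample autocovariance of
$\frac12\log\widehat Q_i(t)$, $1\le i\le N$, and let
$\Gamma=(\Gamma_0,\dots,\Gamma_p)^\top$.

For $c=(c_0,\dots,c_p)^\top$, define
\[
c_+=(c_1,\dots,c_p)^\top,\qquad T(c)=(c_{|j-l|})_{j,l=1}^p,\qquad
f(c)=T(c)^{-1}c_+ .
\]
For a curve $c:[\alpha,1]\to\mathbb R^{p+1}$, define
\[
\Theta(c)=\big(\av{f(c)},\ \av{c_0}-\av{f(c)}^\top\av{c_+}\big).
\]
On constant curves, $\Theta$ is the Yule--Walker map
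$F(c)=(f(c),\,c_0-f(c)^\top c_+)$. The matrix $\Xi=T(\kappa)$ is positive
definite and $F(\kappa)=\theta$, see Proposition 5.1.1 and Section 8.1 in
Brockwell and Davis (1991). We denote by $J$ the Jacobian matrix of $F$
at $\kappa$. Each estimator of KMWW can be written as
\[
\hat\theta=(\hat\varphi,\hat\sigma_\eg^2)=\Theta(L\Gamma),
\]
where $L$ is one of three linear operations on curves.

\medskip
\noindent PROCEDURE A: $(Lc)(t)=c(1)$. Only the end of the day is used.

\smallskip
\noindent PROCEDURE B: $(Lc)(t)=\av{c}$. The autocovariances are averaged.

\smallskip
\noindent PROCEDURE C: $(Lc)(t)=c(t)$. The Yule--Walker coefficients are
averaged.

\medskip
\noindent
Where an estimator is undefined, it may be given any value. The proofs
show that this event has probability tending to zero. We begin with the
volatility curve.

\begin{theorem}\label{t:H}
Under conditions \ref{a:sig}--\ref{a:AR}, for all sufficiently small
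$\Delta$,
\[
\E\sup_{t\in[\alpha,1]}|\widehat H(t)-H(t)|=O(N^{-1/2}+\Delta),\qquad
\sup_{t\in[\alpha,1]}|\widehat G(t)-G(t)|=O_P(N^{-1/2}+\Delta).
\]
\end{theorem}

Since $\Delta\le\Delta^{1/2}$, this contains Theorems 3.2 and 4.2 of
KMWW. For the autoregression, let $e_0=(1,0,\dots,0)^\top$ and introduce
the deterministic quantities
\[
s(t)=\tfrac14\Var\big(\log[\widehat Q_1(t)/g_1^2]\big),\qquad
s_\Delta=\av{Ls},\qquad
\theta_\Delta=\Theta\big(\kappa+(Ls)e_0\big).
\]
Thus $s(t)$ is the variance of the measurement error, and
$\theta_\Delta$ is what the procedure returns from the population
autocovariances of the noisy series.

\begin{theorem}\label{t:clt}
Assume conditions \ref{a:sig}--\ref{a:4}, and let $N\to\infty$ and
$\Delta\to0$ at arbitrary relative speeds. The following hold for each of
Procedures A, B and C.
\begin{itemize}
\item[(i)] $N^{1/2}(\hat\theta-\theta_\Delta)\law\mathcal N(0,JVJ^\top)$.
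\item[(ii)] For a constant $C$ and all small $\Delta$, we have
$\Delta/3\le s_\Delta\le C\Delta$ and
\[
\theta_\Delta-\theta
=s_\Delta\big(-\Xi^{-1}\varphi,\ 1+|\varphi|^2\big)+O(\Delta^2).
\]
\item[(iii)] $N^{1/2}(\hat\theta-\theta)\law\mathcal N(0,JVJ^\top)$ if
and only if $N\Delta^2\to0$. If $N\Delta^2\to\infty$, then
$N^{1/2}(\hat\sigma_\eg^2-\sigma_\eg^2)$ tends to infinity in
probability, and so does $N^{1/2}|\hat\varphi-\varphi|$ when
$\varphi\ne0$.
\end{itemize}
\end{theorem}

\begin{remark}\label{r:var}
The diagonal blocks of $JVJ^\top$ are the variances
$\boldsymbol\nu_p$ and $\tau_p$ in Theorems 4.3 and 4.4 of KMWW. For
$p=1$,
\[
J=\begin{pmatrix}-\varphi/\kappa_0&1/\kappa_0\\
1+\varphi^2&-2\varphi\end{pmatrix}.
\]
The formula for $\tau$ in their Theorems 3.3 and 3.4 has $-1/\kappa_0$
where $-2\varphi$ should stand. Their Theorems 3.5 and 4.5 assign other
variances to Procedure C, but Theorem \ref{t:clt} shows that the three
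procedures share one limit. For $p=1$ and $\eta=3$, summing the series
gives
\[
V=\frac{\kappa_0^2}{1-\varphi^2}
\begin{pmatrix}2+2\varphi^2&4\varphi\\
4\varphi&1+4\varphi^2-\varphi^4\end{pmatrix}.
\]
The limiting variance of $\hat\varphi$ is then $1-\varphi^2$, whereas
their Theorem 3.5 gives $(1+4\varphi^2-\varphi^4)/(1-\varphi^2)$.
\end{remark}

\begin{remark}
Three steps in KMWW require repair. Their Proposition A.5 asserts that
$\E|\Gamma_0(t)-\gamma_0|^2=O(\Delta/N)$, but this difference has mean
$(1-N^{-1})s(t)$, which is of order $\Delta$. The proof of their Theorem
3.5 discards $\av{(\Gamma_0^{-1}-\kappa_0^{-1})\Gamma_1}$, which is not
$o_P(N^{-1/2})$ when $\varphi\ne0$. Their Lemma A.1 and Corollary A.1 are
derived from $|\log r|\le|r-1|$, which fails for $r<1$. The last gap is
harmless once a negative moment is available, as in Lemma \ref{l:psi}
below.
\end{remark}

\section{Extension to bias corrected estimators}\label{s:ext}
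The bias in Theorem \ref{t:clt} comes from $\Gamma_0(t)$, in which each
measurement error is multiplied by itself. The classical remedy is to
take two measurements with independent errors, see Spearman (1904) and
Fuller (1987). In model \eqref{e:model}, the morning and the afternoon
provide them. Set
\[
y_i'=\tfrac12\log\widehat Q_i(\tfrac12),\qquad
y_i''=\tfrac12\log\big[\widehat Q_i(1)-\widehat Q_i(\tfrac12)\big],\qquad
\Gamma_0^*=\frac1N\sum_{i=1}^N(y_i'-\bar y')(y_i''-\bar y''),
\]
and let $\Gamma^*(t)=(\Gamma_0^*,\Gamma_1(t),\dots,\Gamma_p(t))^\top$.
This one substitution yields a limit theorem centered at the true
parameter over the whole range considered by KMWW.

\begin{theorem}\label{t:split}
Assume conditions \ref{a:sig}--\ref{a:4}, and let $N\to\infty$ and
$\Delta\to0$ at arbitrary relative speeds. For each of Procedures A, B
and C,
\[
N^{1/2}\big(\Theta(L\Gamma^*)-\theta\big)\law\mathcal N(0,JVJ^\top).
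\]
\end{theorem}

\section{Numerical comparison}\label{s:emp}
Both corrections can be seen in Table 4 of KMWW. Its first panel has
$p=1$, $\varphi=0.55$, $\sigma_\eg^2=0.25$, Gaussian innovations,
constant $\sigma$ and $\Delta=1/78$. By \eqref{e:s} below,
$s(1)\approx\Delta/2$, so Theorem \ref{t:clt}(ii) predicts the bias
$(-0.010,\,0.008)$ for Procedure A. The reported bias at $N=2000$ is
$(-0.011,\,0.008)$, and its second coordinate is the same at $N=500$ and
$N=1000$.

For $\hat\varphi$ in Procedure C at $N=2000$, the reported bias $-0.041$
and root mean squared error $0.045$ imply a standard deviation of about
$0.019$. The variance $1-\varphi^2$ predicts $0.019$, and the other
variance in Remark \ref{r:var} predicts $0.039$. This second comparison
is only indicative, because the simulation takes $\alpha=\Delta$.

\section{Summary and further work}\label{s:sum}
We have derived the limit theory for model \eqref{e:model} from a moment
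bound for weighted chi-square sums and the first two moments of a
quadratic form. The same computation identifies the discretization bias
and shows how to remove it. Lemmas \ref{l:psi} and \ref{l:cov} do not use
the autoregressive equation, so they can be applied to other latent
dynamics. They do use the Gaussian increments and the independence of
$\{x_i\}$ and $\{W_i\}$. Leverage, jumps and microstructure noise would
call for additional arguments.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Anderson, T.~W. (1971). {\it The Statistical Analysis of Time
Series}. Wiley.
\item Barndorff-Nielsen, O.~E. and Shephard, N. (2002). Econometric
analysis of realized volatility and its use in estimating stochastic
volatility models. {\it Journal of the Royal Statistical Society B}
{\bf 64}, 253--280.
\item Bolko, A.~E., Christensen, K., Pakkanen, M.~S. and Veliyev, B.
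(2023). A GMM approach to estimate the roughness of stochastic
volatility. {\it Journal of Econometrics} {\bf 235}, 745--778.
\item Brockwell, P.~J. and Davis, R.~A. (1991). {\it Time Series: Theory
and Methods}, 2nd ed. Springer.
\item Chanda, K.~C. (1996). Asymptotic properties of estimators for
autoregressive models with errors in variables. {\it Annals of
Statistics} {\bf 24}, 423--430.
\item Corradi, V. and Distaso, W. (2006). Semi-parametric comparison of
stochastic volatility models using realized measures. {\it Review of
Economic Studies} {\bf 73}, 635--667.
\item Fukasawa, M., Takabatake, T. and Westphal, R. (2022). Consistent
estimation for fractional stochastic volatility model under
high-frequency asymptotics. {\it Mathematical Finance} {\bf 32},
1086--1132.
\item Fuller, W.~A. (1987). {\it Measurement Error Models}. Wiley.
\item Hall, P. and Heyde, C.~C. (1980). {\it Martingale Limit Theory and
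Its Application}. Academic Press.
\item Hansen, P.~R. and Lunde, A. (2014). Estimating the persistence and
the autocorrelation function of a time series that is measured with
error. {\it Econometric Theory} {\bf 30}, 60--93.
\item Kokoszka, P., Kutta, T., Mohammadi, N., Wang, H. and Wang, S.
(2024). Detection of a structural break in intraday volatility pattern.
arXiv:2404.11813.
\item Kokoszka, P., Mohammadi, N., Wang, H. and Wang, S. (2023).
Functional diffusion driven stochastic volatility model.
arXiv:2305.04112.
\item Spearman, C. (1904). The proof and measurement of association
between two things. {\it American Journal of Psychology} {\bf 15},
72--101.
\item Staudenmayer, J. and Buonaccorsi, J.~P. (2005). Measurement error
in linear autoregressive models. {\it Journal of the American Statistical
Association} {\bf 100}, 841--852.
\end{list}}

\appendix
\newpage
\begin{center}{\it\Large Supplementary Material}\end{center}

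\section{Proofs of the results of Section \ref{s:est}}
\subsection{Fundamental results}
Throughout, $C$ is a constant that may change from line to line. It does
not depend on $N$, $\Delta$ or $t$. The first lemma concerns a single
day.

\begin{lemma}\label{l:psi}
Let $\beta>0$, $\Delta=1/m\le\beta/(16K)$ and
$a_1,\dots,a_m\in[0,K\Delta]$. For iid standard normal $Z_k$, set
$A_j=\sum_{k\le j}a_k$ and $\rho_j=A_j^{-1}\sum_{k\le j}a_kZ_k^2$. If
$A_n\ge\beta$, then
\[
\Big\|\max_{n\le j\le m}\psi(\rho_j)\Big\|_2\le C\Delta,
\]
where $C$ depends only on $K$ and $\beta$.
\end{lemma}

\begin{proof}
Let $M=\max_{j\le m}|\sum_{k\le j}a_k(Z_k^2-1)|$. For $j\ge n$, we have
$A_j\ge\beta$ and $A_j\rho_j\ge A_n\rho_n\ge\beta\rho_n$, so
\[
\psi(\rho_j)=\frac{[A_j(\rho_j-1)]^2}{A_j\cdot A_j\rho_j}
\le\frac{M^2}{\beta^2\rho_n}.
\]
Theorem \ref{t:max} gives $\|M\|_8^2\le C\sum_ka_k^2\le C\Delta$. The
weights $w_k=a_k/A_n$, $k\le n$, sum to one and satisfy $16w_k\le1$. By
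the arithmetic--geometric mean inequality,
$\rho_n\ge\prod_{k\le n}|Z_k|^{2w_k}$. Independence and Jensen's
inequality then give
\[
\E\rho_n^{-4}\le\prod_{k\le n}\E|Z_k|^{-8w_k}
\le\prod_{k\le n}\big(\E|Z_1|^{-1/2}\big)^{16w_k}
=\big(\E|Z_1|^{-1/2}\big)^{16}<\infty .
\]
Hence $\|M^2/\rho_n\|_2\le\|M\|_8^2\,\|\rho_n^{-1}\|_4\le C\Delta$.
\end{proof}

In the model, take $a_k=G(t_k)-G(t_{k-1})\in(0,K\Delta]$. Since $\sigma$
is deterministic, $R_i(t_k)-R_i(t_{k-1})=g_ia_k^{1/2}Z_{ik}$, where the
$Z_{ik}$ are iid standard normal and independent of $\{x_i\}$. Therefore
\begin{equation}\label{e:dec}
\log\widehat Q_i(t)=2x_i+\log G_\Delta(t)+\log r_i(t),
\end{equation}
where
\[
G_\Delta(t)=\sum_{t_k\le t}a_k\in[G(t)-K\Delta,\,G(t)],\qquad
r_i(t)=\frac1{G_\Delta(t)}\sum_{t_k\le t}a_kZ_{ik}^2 .
\]
Set $\beta=G(\alpha)/2>0$ and assume from now on that
$\Delta\le\beta/(16K)$. Then $G_\Delta(\alpha)\ge\beta$, and Lemma
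\ref{l:psi} with $n=\lfloor m\alpha\rfloor$ shows that
\begin{equation}\label{e:D}
D_i:=\sup_t\psi(r_i(t))\quad\text{satisfies}\quad\|D_i\|_2\le C\Delta .
\end{equation}
In particular, by \eqref{e:psi},
$s(t)=\frac14\Var(\log r_1(t))\le\frac14\E D_1\le C\Delta$.

\begin{lemma}\label{l:cov}
Under conditions \ref{a:sig}--\ref{a:AR}, for $N>p$,
\[
\sup_t\E|\Gamma(t)-\gamma-s(t)e_0|\le C(\Delta/N)^{1/2},\qquad
\E\sup_t|\Gamma(t)-\gamma|\le C\Delta^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $0\le h\le p$. Let $\Pi=I-N^{-1}\mathbf 1\mathbf 1^\top$, let $S$ be
the $N\times N$ matrix with entries $S_{ij}=\mathbb I\{j=i+h\}$, and let
$B=\frac12\Pi(S+S^\top)\Pi$. The lag $h$ sample autocovariance of
$y\in\mathbb R^N$ is $y^\top By/N$. The matrix $B$ is symmetric,
annihilates constant vectors and has operator norm at most one. In
particular, $\sum_{i,j}B_{ij}^2\le N$. Moreover,
$\mathrm{tr}\,B=\mathrm{tr}(S\Pi)=N\mathbb I\{h=0\}-(N-h)/N$.

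Fix $t$ and set $u_i=\frac12(\log r_i(t)-\E\log r_i(t))$. The $u_i$ are
iid, centered and independent of $x=(x_1,\dots,x_N)^\top$. Their variance
is $s(t)$, and $\E u_1^4\le\E(\log r_1(t))^4\le\E D_1^2\le C\Delta^2$. By
\eqref{e:dec},
\begin{equation}\label{e:quad}
N(\Gamma_h(t)-\gamma_h)=2x^\top Bu+u^\top Bu .
\end{equation}
The first claim follows from the three relations
\begin{align*}
\E(x^\top Bu)^2&=s(t)\,\E|Bx|^2\le s(t)N\kappa_0\le CN\Delta,\\
\E[u^\top Bu]&=s(t)\,\mathrm{tr}\,B=Ns(t)\mathbb I\{h=0\}+O(\Delta),\\
\Var(u^\top Bu)&=\Var(u_1^2)\sum_iB_{ii}^2+2s(t)^2\sum_{i\ne j}B_{ij}^2
\le2N\E u_1^4\le CN\Delta^2 .
\end{align*}
Since $B$ annihilates constants, \eqref{e:quad} also holds with
$\frac12\log r_i(t)$ in place of $u_i$. With $\bar D=N^{-1}\sum_iD_i$,
\eqref{e:psi} then gives
\[
\sup_t|\Gamma_h(t)-\gamma_h|\le(|x|^2/N)^{1/2}\bar D^{1/2}+\bar D/4 .
\]
The expectation of the right-hand side is at most
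$(\kappa_0\E D_1)^{1/2}+\E D_1/4\le C\Delta^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:H}}
The variables $\xi_k=a_kN^{-1}\sum_{i\le N}(Z_{ik}^2-1)$ are independent
and centered, with $\sum_k\E\xi_k^2\le2K^2\Delta/N$. Average
\eqref{e:dec} over $i$, and use \eqref{e:psi} to replace $\log r_i(t)$ by
$r_i(t)-1$. This gives
\[
\sup_t|\widehat H(t)-H(t)|\le2|\bar x|+\frac{K\Delta}{\beta}+\bar D
+\frac1\beta\max_{j\le m}\Big|\sum_{k\le j}\xi_k\Big| .
\]
Here $\E\bar x^2\le N^{-1}\sum_h|\kappa_h|\le C/N$ and
$\E\bar D\le C\Delta$. By Theorem \ref{t:max} with $q=2$, the last term
has expectation at most $C(\Delta/N)^{1/2}$. This proves the first claim.
The second follows from
$|\widehat G-G|\le K(e^{|\widehat H-H|}-1)$. \qed

\subsection{Proof of Theorem \ref{t:clt}}
We first linearize $\Theta$. The function $f$ is smooth on a closed ball
of some radius $\delta_0>0$ around $\kappa$. If $c$ and $d$ are
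measurable curves with
$\delta:=\sup_t|c(t)-\kappa|+\sup_t|d(t)-\kappa|\le\delta_0$, then
\begin{equation}\label{e:lin}
|\Theta(c)-\Theta(d)-J\av{c-d}|\le C\delta\,\av{|c-d|}.
\end{equation}
Indeed, the mean value theorem gives
$|f(c)-f(d)-f'(\kappa)(c-d)|\le C\delta|c-d|$ at every $t$, and averaging
proves \eqref{e:lin} for the first $p$ coordinates. For the last
coordinate, apply the same theorem to the polynomial
$(a,\phi)\mapsto a_0-\phi^\top a_+$ at the points $(\av c,\av{f(c)})$ and
$(\av d,\av{f(d)})$. They lie within $C\delta$ of $(\kappa,\varphi)$ and
within $C\av{|c-d|}$ of each other, and the chain rule identifies the
linear term with the last row of $J$.

\medskip
(i) Take $c=L\Gamma$ and $d=\kappa+(Ls)e_0$, so that
\[
c-d=(\gamma-\kappa)+L(\Gamma-\gamma-se_0).
\]
In each procedure, the value of $L$ applied to a curve is, at every $t$,
an average of that curve with respect to a nonrandom probability measure
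on $[\alpha,1]$. Lemma \ref{l:cov} thus gives
\[
\E\av{|L(\Gamma-\gamma-se_0)|}\le C(\Delta/N)^{1/2},\qquad
\delta\le|\gamma-\kappa|+O_P(\Delta^{1/2}).
\]
By Theorem \ref{t:bartlett}, $\gamma-\kappa=O_P(N^{-1/2})$. Hence
$\delta=o_P(1)$ and $\av{|c-d|}=O_P(N^{-1/2})$, and \eqref{e:lin} yields
\[
\hat\theta-\theta_\Delta=J(\gamma-\kappa)+o_P(N^{-1/2}).
\]
The claim follows from Theorem \ref{t:bartlett}.

\medskip
(ii) Applying \eqref{e:lin} to the curves $\kappa+(Ls)e_0$ and $\kappa$
gives $\theta_\Delta-\theta=s_\Delta Je_0+O(\Delta^2)$. Since
$f(\kappa+ze_0)=(\Xi+zI)^{-1}\kappa_+$ and $\kappa_+=\Xi\varphi$,
differentiation at $z=0$ gives $Je_0=(-\Xi^{-1}\varphi,\,1+|\varphi|^2)$.

To find the size of $s$, put
$v(t)=G_\Delta(t)^{-2}\sum_{t_k\le t}a_k^2$, so that
$\Var(r_1(t))=2v(t)$. We have $\Delta\le v(t)\le K\Delta/\beta$, the
lower bound by the Cauchy--Schwarz inequality. By \eqref{e:psi} and
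\eqref{e:D}, the standard deviations of $\log r_1(t)$ and $r_1(t)$ differ
by at most $\|D_1\|_2\le C\Delta$. Therefore, uniformly in $t$,
\begin{equation}\label{e:s}
s(t)=\tfrac12v(t)+O(\Delta^{3/2}).
\end{equation}
For small $\Delta$, this gives $\Delta/3\le s(t)\le C\Delta$, and the
same bounds hold for $s_\Delta$.

\medskip
(iii) The vector $N^{1/2}(\hat\theta-\theta)$ is the vector in (i) plus
the deterministic shift $N^{1/2}(\theta_\Delta-\theta)$. It has the same
limit law if and only if the shift tends to zero. By (ii), the shift is
$O(N^{1/2}\Delta)$, and its last coordinate is at least
$N^{1/2}\Delta/4$ for small $\Delta$. If $\varphi\ne0$, the norm of its
first $p$ coordinates is also of exact order $N^{1/2}\Delta$. All claims
follow. \qed

\section{Proofs of the results of Section \ref{s:ext}}
\subsection{Proof of Theorem \ref{t:split}}
Up to additive constants that do not depend on $i$, we have
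$y_i'=x_i+u_i'$ and $y_i''=x_i+u_i''$, where each of the vectors $u'$ and
$u''$ has iid centered coordinates. The vectors $x,u',u''$ are
independent, because $u'$ and $u''$ involve disjoint sets of the
$Z_{ik}$. For small $\Delta$, Lemma \ref{l:psi} applies to the weights
$a_k\mathbb I\{t_k\le\frac12\}$ and to the weights
$a_k\mathbb I\{t_k>\frac12\}$, with $n=m$ and with
$\frac12\min\{G(\frac12),\,G(1)-G(\frac12)\}>0$ in the role of $\beta$.
By \eqref{e:psi}, the variances $s'$ of $u_1'$ and $s''$ of $u_1''$ are
then at most $C\Delta$. Now
\[
N(\Gamma_0^*-\gamma_0)=x^\top\Pi(u'+u'')+(u')^\top\Pi u'' ,
\]
and the two terms have second moments at most $(s'+s'')N\kappa_0$ and
$s's''N$. Hence $\E|\Gamma_0^*-\gamma_0|\le C(\Delta/N)^{1/2}$. Combined
with Lemma \ref{l:cov} for the lags $1,\dots,p$, this gives
\[
\sup_t\E|\Gamma^*(t)-\gamma|\le C(\Delta/N)^{1/2},\qquad
\E\sup_t|\Gamma^*(t)-\gamma|\le C\Delta^{1/2}.
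\]
As in part (i) above, \eqref{e:lin} with $c=L\Gamma^*$ and $d=\kappa$
yields $\Theta(L\Gamma^*)-\theta=J(\gamma-\kappa)+o_P(N^{-1/2})$, and
Theorem \ref{t:bartlett} completes the proof. \qed

\end{document}
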